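\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\numberwithin{claim}{theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Completeness and a Superlogarithmic Lower Bound for\\ Distributed Maximal Matching in Dense Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{generalized maximal independent set (GMIS)}, as introduced by Kuhn and Zheng, is a maximal set of nodes that respects a threshold on each hyperedge. If every threshold is one, then exchanging nodes and hyperedges turns GMIS into \emph{hypergraph maximal matching}. We study this matching problem in the LOCAL model, with the $n$ nodes as processors and with no bound on the rank or the number of hyperedges. The best known runtime, $O(\log^2 n)$, comes from a generic simulation of the sequential greedy algorithm.

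We first show that the problem is complete for such simulations. Any $T(n)$-round algorithm for it can be used to execute every sequential algorithm of locality $r$, on every $n$-node graph, in $O(r\cdot(T(n^9)+1))$ rounds. This holds for randomized and for deterministic algorithms.

We then prove that hypergraph maximal matching requires $\Omega(\log^{3/2}n/(\log\log n)^{5/2})$ rounds, even with shared randomness. It is therefore strictly harder than maximal matching in graphs and in linear hypergraphs, and strictly harder than MIS in graphs. For GMIS, the same bound holds with $n$ denoting the number of \emph{hyperedges}. Our matching instances have $2^{n^{\Theta(1)}}$ hyperedges; by Luby's algorithm, a superpolynomial number is necessary.
\end{abstract}

\section{Introduction}

A \emph{matching} in a hypergraph is a set of pairwise disjoint hyperedges, and it is \emph{maximal} if every hyperedge intersects one of its members. One may think of nodes as resources and of hyperedges as requests that must be granted entirely or not at all. In distributed computing, hypergraph maximal matching is a basic symmetry breaking task, and it serves as a subroutine for edge coloring and for approximating maximum matchings~\cite{fischer17,ghaffari18,harris20}.

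The problem also lies at one end of a family defined by Kuhn and Zheng~\cite{kuhn18}. In their \emph{generalized maximal independent set (GMIS)} problem, each hyperedge $e$ carries a threshold $1\leq t_e\leq|e|-1$, and we seek a maximal set of nodes having at most $t_e$ nodes in each $e$. The largest thresholds give the classical hypergraph MIS problem. The smallest thresholds give maximal matching in the dual hypergraph. Kuhn and Zheng solved GMIS in $O(\log^2 n)$ rounds of the LOCAL model using network decomposition, and they suggested that thresholds might make the problem fundamentally harder than MIS.

A decomposition-based algorithm uses almost nothing about the problem it solves. It only needs a sequential algorithm that visits the nodes in an arbitrary order and lets each one decide from its neighborhood~\cite{ghaffari17}. In graphs, this generic route is wasteful for MIS and maximal matching, since the algorithm of Luby and of Alon, Babai, and Itai~\cite{luby86,alon86} takes just $O(\log n)$ rounds. For matching in an $n$-node hypergraph with $m$ hyperedges, that algorithm takes $O(\log(n+m))$ rounds. This is $O(\log n)$ for linear hypergraphs, but it is no better than the generic bound once $m\geq n^{\log n}$. Meanwhile, the lower bounds for these problems that we know from the literature are all below $\log n$. This leaves a natural question: does hypergraph maximal matching have an $O(\log n)$-round algorithm, or at least some algorithm that is faster than simulating an arbitrary greedy process?

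We show that it has neither, where the second statement is up to constant factors and a polynomial change in $n$. Throughout, the processors are the $n$ nodes, each of which knows its hyperedges, and the rank and the number of hyperedges are unrestricted.

\bigskip\noindent{\bf Maximal Matching Is Complete.} Our first result (Theorem~\ref{thm-complete}) turns any $T(n)$-round algorithm for hypergraph maximal matching into a way of executing any sequential algorithm of locality $r$ in $O(r\cdot(T(n^9)+1))$ rounds. If the matching algorithm is deterministic, so is the execution. Since maximal matching has a sequential algorithm of constant locality itself, its complexity is that of the generic simulation (Corollary~\ref{cor-equiv}). In particular, an $o(\log^2n)$-round algorithm for it would give $o(\log^2 n)$-round algorithms for GMIS with arbitrary thresholds, for hypergraph MIS, and for every other greedy problem of constant locality.

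A maximal matching does not record an order in which it was built, and a distributed algorithm need not follow one. We nevertheless extract an order. Each node of a graph picks a secret, and the secret determines a list of hyperedges. The lists are such that any maximal matching takes one hyperedge from each. They are also such that, among the hyperedges a fixed algorithm ever outputs, few pairs from neighboring lists are disjoint. Thus, across each edge, one chosen hyperedge nearly determines the other. This orients the graph, and secrets can be read off along directed paths. A fast algorithm cannot know distant secrets, so directed paths must stay local.

\bigskip\noindent{\bf A Superlogarithmic Lower Bound.} Our second result (Theorem~\ref{thm-lower}) is that hypergraph maximal matching needs
\[
\Omega\left(\frac{\log^{3/2}n}{(\log\log n)^{5/2}}\right)
\]
rounds. On some instance, any faster algorithm succeeds with probability only $2^{-\Omega(n^{1/3})}$, even if it has shared randomness. Equivalently, GMIS with unit thresholds needs this many rounds on hypergraphs with $n$ hyperedges. To prove this, we apply the reduction to a high-dimensional geometric graph in which every ordering has an increasing path with distant endpoints.

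\bigskip\noindent{\bf The Role of Density.} The hypergraphs produced by our reduction have $2^{n^{\Theta(1)}}$ hyperedges. Some such density is unavoidable, because $O(\log n)$ rounds suffice when the number of hyperedges is polynomial. For the same reason, our lower bound for GMIS is stated in the number of hyperedges. We do not prove a superlogarithmic bound for GMIS in the number of its nodes, and for unit thresholds no such bound holds.

\section{Related Work}

Kutten et al.~\cite{kutten14} solved hypergraph MIS in $O(\log^2n)$ LOCAL rounds using the decomposition of Linial and Saks~\cite{linial93}. Kuhn and Zheng~\cite{kuhn18} extended this to GMIS and gave CONGEST algorithms for linear hypergraphs. Uniform thresholds were later studied by Adamson et al.~\cite{adamson24}. Deterministic algorithms for hypergraph maximal matching of small rank were developed in~\cite{fischer17,ghaffari18,harris20}. For unrestricted rank, the decomposition of Ghaffari and Grunau~\cite{ghaffari24} gives $\tilde O(\log^2n)$ deterministic rounds.

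Turning to lower bounds, Kuhn et al.~\cite{kuhn16} proved $\Omega(\sqrt{\log n/\log\log n})$ for MIS and maximal matching in graphs, and Khoury and Schild~\cite{khoury25} raised this to $\Omega(\sqrt{\log n})$. Deterministic algorithms need $\Omega(\log n/\log\log n)$ rounds~\cite{balliu21}. For matching in hypergraphs of degree $\Delta$ and rank $r$, Balliu et al.~\cite{balliu23} proved a deterministic bound of $\Omega(\min\{\Delta r,\log_{\Delta r}n\})$.

The closest construction to ours appears in the recent $\Omega(\log n/\log\log n)$ randomized lower bound for graph MIS by Khoury and Schild~\cite{khoury26}. They replace the nodes of a high-girth graph by cliques and its edges by random bipartite graphs. Every MIS then meets every clique, and the absence of large bicliques of compatible choices drives a round elimination argument. Our lists have the first feature and a strong form of the second. We realize the conflicts as intersections of subsets of a polynomial-size universe, and we use a counting argument that works on arbitrary graphs. This matters here, as the girth of a graph of minimum degree three is $O(\log n)$.

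Sequential local algorithms (the SLOCAL model) and low diameter orderings are due to Ghaffari, Kuhn, and Maus~\cite{ghaffari17}; see also the survey~\cite{rozhon24}. Their completeness results allow poly-logarithmic overhead, and so, since the work of Rozho\v{n} and Ghaffari~\cite{rozhon20}, they no longer distinguish among greedy problems. Our reduction loses only a constant factor for poly-logarithmic runtimes. Its deterministic version uses the union bound idea of Chang et al.~\cite{chang19}. Following a center through a chain of nested sets, as we do in Section~\ref{sec-lower}, is a familiar idea from nested convex body chasing~\cite{bubeck20}.

\section{Model and Problem}

We write $[k]=\{1,\dots,k\}$. For maximal matching we use the \emph{vertex-centric} LOCAL model. The nodes of a hypergraph $\cH$ are processors, and two of them are linked if some hyperedge contains both. In each synchronous round, a message of any size can be sent over each link. Local computation is free. Every node is given an upper bound $n$ on the number of nodes, a unique identity in $[n^c]$ for a fixed integer $c\geq1$, and the hyperedges containing it, as sets of identities. At the end, it outputs the matched hyperedge that contains it, if there is one. Graphs are the case of rank two.

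A randomized algorithm runs for a fixed number of rounds, and it \emph{succeeds} if the whole output is correct. In the lower bound, the nodes may share their random bits.

For GMIS we use the \emph{server-client} model of~\cite{kutten14,kuhn18}, again with unbounded messages. Here both nodes (servers) and hyperedges (clients) are processors, linked by incidence. When we measure complexity in the number of hyperedges, $n$ bounds the number of clients, the clients have identities in $[n^c]$, and server identities may have any length. We allow parallel hyperedges in GMIS instances.

\begin{fact}\label{fact-dual}
A $T$-round algorithm for GMIS with unit thresholds on hypergraphs with at most $n$ hyperedges gives an $O(T+1)$-round algorithm for maximal matching on hypergraphs with at most $n$ nodes, with the same success guarantee.
\end{fact}

\begin{proof}
Given $\cH$, create a server for every hyperedge $e$. For every node $v$ of degree at least two, create a client of threshold one that is adjacent to the servers $e\ni v$. The GMIS solutions are exactly the maximal matchings of $\cH$. Node $v$ simulates its client, and server $e$ is simulated by the node of $e$ with the smallest identity. Adjacent processors are simulated by equal or adjacent nodes.
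\end{proof}

Finally, a \emph{sequential algorithm of locality $r\geq 1$}~\cite{ghaffari17} processes the nodes of a graph one at a time. When $v$ is processed, it reads the current states of the nodes within distance $r$ and then updates its own state, which includes its output. The result must be correct for every processing order. We take these algorithms to be deterministic.

\section{Ordering the Nodes}

An \emph{$R$-diameter ordering} of a graph $G$ assigns distinct keys to the nodes so that the endpoints of every path with increasing keys are at distance at most $R$ in $G$~\cite{ghaffari17}. The path itself may be long. For example, sorting by color in an $(O(\log n),O(\log n))$-network-decomposition gives an $O(\log^2n)$-diameter ordering. Let $G^r$ be the graph that joins nodes at distance at most $r$ in $G$.

\begin{lemma}[From the proof of Lemma 3.1 in \cite{ghaffari17}]\label{lemma-simulate}
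Given an $R$-diameter ordering of $G^r$, any sequential algorithm of locality $r$ can be executed on $G$ in $r(R+1)$ rounds.
\end{lemma}

\begin{proof}
Process the nodes by increasing key. Let $S$ be the set of nodes with an increasing path to $v$ in $G^r$. The final state of $v$ is determined by the keys and the initial states within distance $r$ of $S$. All of these lie within distance $r(R+1)$ of $v$.
\end{proof}

The problems we consider all fit this framework.

\begin{fact}\label{fact-greedy}
Up to $O(1)$ rounds for distributing inputs and outputs, sequential algorithms of locality at most two solve: (a) maximal matching and GMIS, on the graph that joins nodes sharing a hyperedge; and (b) GMIS, on the graph that joins intersecting hyperedges.
\end{fact}

\begin{proof}
For matching, a processed node records one of its hyperedges that is disjoint from all recorded ones, if possible. For GMIS in (a), a processed node joins unless this would exceed a threshold. In (b), a processed hyperedge applies the same rule to its undecided nodes in turn and records their decisions; nodes in no hyperedge simply join. In each case, all relevant records are within distance two.
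\end{proof}

Our reduction will produce an orientation, which may contain cycles. We say that an orientation of $G$ has \emph{reach} at most $R$ if the endpoints of every directed path are at distance at most $R$ in $G$. This is as useful as an ordering.

\begin{lemma}\label{lemma-reach}
Given an orientation of $G$ with reach at most $R$, an $R$-diameter ordering of $G$ can be computed in $R$ rounds.
\end{lemma}

\begin{proof}
Let $S(v)$ consist of $v$ and all nodes with a directed path to $v$. Every such path stays within distance $R$ of $v$, so $v$ learns $S(v)$ in $R$ rounds. Let the key of $v$ be the pair of $|S(v)|$ and its identity, compared lexicographically. For adjacent $u$ and $v$, one of $S(u)$ and $S(v)$ contains the other. So if $u$ has the smaller key, then $S(u)\subseteq S(v)$. Hence an increasing path from $z$ to $v$ implies $z\in S(v)$.
\end{proof}

\section{Computing an Ordering from a Maximal Matching}\label{sec-complete}

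\subsection{The Algorithm}

Let $G=(V,E)$ be a graph with at most $n$ nodes, where $n$ is sufficiently large. We may ignore isolated nodes. To distinguish them from hypergraph nodes, we call the nodes of $G$ \emph{sites}. We use the parameters
\[
Y=2^{n^3},\quad M=Y^n,\quad Q=200n,\quad D=2Q,\quad k=4000n^5,\quad q=2^{k/25}.
\]
The set of \emph{labels} is $\cL=[Y]\times[q]$, and the first coordinate of a label is its \emph{secret}. Note that
\begin{equation}\label{eqn-params}
|\cL|\leq 2^{k/10}\qquad\text{and}\qquad M^D=2^{k/10}.
\end{equation}
A \emph{word} is a subset of the table $[k]\times[Q]$ that has exactly one cell in each of the $k$ rows. The following lemma, proved in the next subsection, attaches $2n$ words to each label.

\begin{lemma}\label{lemma-words}
There are words $w(a,p)$, for $a\in\cL$ and $p\in[2n]$, with the following properties.
\begin{itemize}
\item[(a)] For every secret $y\in[Y]$ and all words $b_1,\dots,b_{2n}$, some label $a$ with secret $y$ satisfies $w(a,p)\cap b_p=\emptyset$ for all $p\in[2n]$.
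\item[(b)] Let $p\neq p'$, and let $A,B\subseteq\cL$ be nonempty sets of size at most $M$. Form a bipartite graph on disjoint copies of $A$ and $B$ by joining $a\in A$ and $b\in B$ when $w(a,p)\cap w(b,p')=\emptyset$. This graph has a vertex of degree less than $D$.
\end{itemize}
\end{lemma}

The words depend only on $n$, so all sites can find the same ones by exhaustive search.

Each site $v$ sorts its edges by the identity of the other endpoint. For its $j$\textsuperscript{th} edge $e$, it sets $p(v,e)=j$ if $v$ is the endpoint of $e$ with the smaller identity, and $p(v,e)=n+j$ otherwise. Thus different edges at a site have different indices, and so do the two ends of an edge.

For a vector of secrets $y\in[Y]^V$, we define a hypergraph $\cH(y)$. It has a \emph{hub} node $h_v$ for each site $v$, and a table of nodes $\{e\}\times[k]\times[Q]$ for each edge $e$. For each site $v$ and each label $a$ with secret $y_v$, it has the hyperedge
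\[
H(v,a)=\{h_v\}\cup\bigcup_{e\ni v}\bigl(\{e\}\times w(a,p(v,e))\bigr).
\]
The node set does not depend on $y$, and its size is at most $n+n^2kQ\leq n^9$. We name its nodes by the identities of the sites involved and by the table position. There are at most $n^c+n^{2c}kQ\leq n^{9c}$ possible names, so these are legal identities.

Let $\cA$ be an algorithm that runs for $T$ rounds when given some fixed bound $N\geq n^9$ on the number of nodes. Put $R=2T+1$. The sites simulate $\cA$ on $\cH(y)$ as follows. Site $v$ hosts $h_v$, and the table of an edge is hosted by its endpoint with the smaller identity. Let $\omega$ denote all random bits of $\cA$; each host draws the bits for its own nodes, independently of $y$.

A host learns the inputs of its nodes in one round, and nodes that share a hyperedge have hosts at distance at most two. Therefore the simulation takes $R$ rounds. If $h_v$ outputs $H(v,a)$ for some label $a$ with secret $y_v$, let $x_v(y,\omega)$ be the smallest such label. Otherwise let $x_v(y,\omega)=\bot$. We have just seen the following.

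\begin{fact}\label{fact-local}
For fixed $G$ and $\omega$, the value $x_v(y,\omega)$ depends only on the secrets of sites within distance $R$ of $v$. Site $v$ can learn this entire function in $R$ rounds.
\end{fact}

In particular, $v$ can compute the set of all labels it might receive with these random bits:
\[
A_v=\{x_v(y',\omega)\mid y'\in[Y]^V\}\setminus\{\bot\}.
\]
This set has size at most $M$, and it does not depend on the actual secrets.

For an edge $e=\{u,v\}$, let $\Gamma_e$ be the bipartite graph between $A_u$ and $A_v$ that joins $a$ and $b$ when $w(a,p(u,e))\cap w(b,p(v,e))=\emptyset$. By Lemma~\ref{lemma-words}(b), as long as edges remain we can remove a vertex of degree less than $D$ and direct its remaining edges away from it. Doing so in a canonical way gives an orientation of $\Gamma_e$ with all out-degrees below $D$. We number the out-neighbors of each vertex in increasing order.

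The sites now orient $G$ according to the labels they actually receive, as shown in Figure~\ref{fig-orient}. An edge points toward the site whose label can be used to look up the other label.

\begin{figure}[t]
\hrule
\vspace{1ex}\textbf{Pseudocode for site $v$:}\vspace{1ex}
\hrule
\begin{small}
\begin{algorithmic}[1]
\State Choose $y_v\in[Y]$ uniformly, and draw random bits for the nodes hosted at $v$
\State Collect all information within distance $R$, and compute $x_v$ and $A_v$
\State Exchange $x_v$, $A_v$, and the indices $p(v,e)$ with all neighbors
\For {(each edge $e=\{u,v\}$)}
  \State Compute $\Gamma_e$ and its canonical orientation
  \If {($x_u\in A_u$ is an out-neighbor of $x_v\in A_v$)} orient $e$ from $u$ to $v$
  \ElsIf {($x_v\in A_v$ is an out-neighbor of $x_u\in A_u$)} orient $e$ from $v$ to $u$
  \Else { orient $e$ toward the larger identity} \Comment Happens only if $\cA$ fails
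  \EndIf
\EndFor
\end{algorithmic}
\end{small}
\hrule\vspace{1ex}
\caption{\textbf{Orienting $G$ with the help of a maximal matching algorithm.}}\label{fig-orient}
\end{figure}

\subsection{The Analysis}

We begin with the existence of the words. The two properties can coexist because they concern different scales: (a) draws on all $q$ labels with a given secret, whereas (b) concerns only $M$ labels, and $M$ is much smaller than $q$.

\begin{proof}[Proof of Lemma~\ref{lemma-words}]
Choose all words independently and uniformly. We show that each property fails with probability $o(1)$.

For (a), fix $y$ and $b_1,\dots,b_{2n}$. Each of the $q$ candidate labels works with probability $(1-1/Q)^{2nk}\geq4^{-2nk/Q}=2^{-k/50}$, independently of the others. So (a) fails with probability at most $Y\cdot Q^{2nk}\cdot\exp(-2^{k/50})=o(1)$.

For (b), consider a set $Z$ of at most $kQ/2$ cells, with $z_i$ cells in row $i$. By the AM--GM inequality, a random word lies in $Z$ with probability
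\begin{equation}\label{eqn-half}
\prod_{i=1}^k (z_i/Q)\leq 2^{-k}.
\end{equation}
Call an index $p$ \emph{spread} if, for every set of $D$ labels, their words with index $p$ together cover more than half of the table. There are at most $2^{kQ}=2^{kD/2}$ sets $Z$. By (\ref{eqn-params}) and (\ref{eqn-half}), the probability that some index is not spread is at most
\[
2n\cdot|\cL|^D\cdot2^{kD/2}\cdot2^{-kD}\leq 2n\cdot 2^{-2kD/5}=o(1).
\]

Now fix an ordered pair $p\neq p'$. Condition on the words with index $p'$, and assume that $p'$ is spread. By symmetry, it suffices to exclude violations of (b) with $s=|A|\geq|B|$. In such a violation, every $a\in A$ has $D$ neighbors in $B$. There are at most $|\cL|^s$ choices for each of $A$ and $B$, and at most $M^{Ds}$ ways to name $D$ neighbors for every $a\in A$. Once these choices are fixed, each word $w(a,p)$ has to avoid a fixed set containing more than half of the cells. These $s$ words are still independent and uniform, so by (\ref{eqn-half}) this has probability at most $2^{-ks}$. Summing over $p$, $p'$, and $s$ gives at most
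\[
(2n)^2\sum_{s\geq1}\left(|\cL|^2M^D2^{-k}\right)^s\leq(2n)^2\sum_{s\geq1}2^{-7ks/10}=o(1).\qedhere
\]
\end{proof}

Next, maximality forces every site to receive a label.

\begin{lemma}\label{lemma-full}
If $\cA$ outputs a maximal matching of $\cH(y)$, then $x_v\neq\bot$ for every site $v$, and $x_u$ and $x_v$ are adjacent in $\Gamma_e$ for every edge $e=\{u,v\}$.
\end{lemma}

\begin{proof}
All hyperedges of a site contain its hub, so the matching has at most one hyperedge from each site. Suppose it has none from $v$. The table of an edge $\{u,v\}$ meets only hyperedges of $u$ and of $v$, so the matching covers either nothing or a single word of that table. The edges at $v$ have distinct indices. Hence Lemma~\ref{lemma-words}(a) gives a label $a$ with secret $y_v$ such that $H(v,a)$ avoids the matching, which contradicts maximality. The second statement holds because $H(u,x_u)$ and $H(v,x_v)$ are disjoint.
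\end{proof}

The following lemma is the heart of the reduction. It assumes nothing about $\cA$ except its runtime.

\begin{lemma}\label{lemma-count}
Fix $G$ and $\omega$, and choose $y\in[Y]^V$ uniformly. The probability that $\cA$ outputs a maximal matching of $\cH(y)$ while the orientation of Figure~\ref{fig-orient} has reach more than $R$ is at most $2^{-n^3/2}$.
\end{lemma}

\begin{proof}
Since $\omega$ is fixed, so are the graphs $\Gamma_e$ and their orientations. Consider a vector $y$ on which $\cA$ succeeds. By Lemma~\ref{lemma-full}, if $e$ is oriented from $u$ to $v$, then $x_u$ is the $j_e$\textsuperscript{th} out-neighbor of $x_v$ in $\Gamma_e$ for some $j_e\in[D]$. Let the \emph{type} of $y$ consist of the orientation of $G$ and all the numbers $j_e$. There are at most $(2D)^{|E|}$ types.

Fix a type whose orientation has a directed path $v_0,v_1,\dots,v_\ell$ with endpoints at distance more than $R$. We claim that, among vectors of this type, the secret $y_{v_0}$ is determined by the other secrets. By Fact~\ref{fact-local}, the other secrets determine $x_{v_\ell}$. Given the type, $x_{v_i}$ determines $x_{v_{i-1}}$ for each $i\geq 1$. Finally, $y_{v_0}$ is the first coordinate of $x_{v_0}$.

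So at most a $1/Y$ fraction of all vectors have this type. The probability in question is thus at most $(2D)^{|E|}/Y\leq(800n)^{n^2}2^{-n^3}\leq2^{-n^3/2}$.
\end{proof}

We can now state the completeness theorem.

\begin{theorem}\label{thm-complete}
Suppose that a LOCAL algorithm $\cA$ computes a maximal matching in every hypergraph with at most $n$ nodes, of any rank and with any number of hyperedges, in $T(n)$ rounds and with error probability at most $\varepsilon(n)$. Let $n$ be sufficiently large and let $T=T(n^9)$. Then, on every graph with at most $n$ nodes:
\begin{itemize}
\item[(a)] a $(2T+1)$-diameter ordering can be computed in $4T+3$ rounds; and
\item[(b)] any sequential algorithm of locality $r$ can be executed in $O(r(T+1))$ rounds.
\end{itemize}
The error probability is at most $\varepsilon(n^9)+2^{-n^3/2}$. If $\cA$ is deterministic and always correct, then (a) and (b) can be achieved deterministically.
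\end{theorem}

\begin{proof}
The procedure in Figure~\ref{fig-orient} takes $R+1$ rounds. By Lemma~\ref{lemma-count}, averaged over $\omega$, it gives reach at most $R$ except with the stated probability. Lemma~\ref{lemma-reach} takes $R$ further rounds, and $2R+1=4T+3$. This proves (a). For (b), apply (a) to $G^r$, where each round costs $r$ rounds of $G$, and then use Lemma~\ref{lemma-simulate}.

If $\cA$ is deterministic, the secrets are the only random choices. Pick a uniformly random function $\psi:[n^c]\to[Y]$, and let the site with identity $i$ use the secret $\psi(i)$. On any fixed graph, this fails with probability at most $2^{-n^3/2}$. The number of graphs with at most $n$ nodes and identities in $[n^c]$ is at most $(n^c+1)^n2^{n^2}<2^{n^3/2}$. Hence some $\psi$ works for all of them. The lexicographically first such function depends only on $n$ and $\cA$, so all sites can use it without communicating.
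\end{proof}

Let $\mathrm{MM}(n)$ be the optimal round complexity of hypergraph maximal matching. Let $\mathrm{ORD}(n)$ be the least $R$ such that an $R$-diameter ordering can be computed in $R$ rounds on all graphs with at most $n$ nodes. We take both to be deterministic, or both to be randomized with error probability at most $1/n$.

\begin{corollary}\label{cor-equiv}
We have $\mathrm{MM}(n)=O(\mathrm{ORD}(n)+1)$ and $\mathrm{ORD}(n)=O(\mathrm{MM}(n^9)+1)$. Moreover, GMIS with arbitrary thresholds can be solved in $O(\mathrm{MM}(n^9)+1)$ LOCAL rounds on hypergraphs with at most $n$ nodes, and likewise on hypergraphs with at most $n$ hyperedges.
\end{corollary}

\begin{proof}
The first bound follows from Lemma~\ref{lemma-simulate} and Fact~\ref{fact-greedy}. The second is Theorem~\ref{thm-complete}(a). The statement about GMIS follows from Theorem~\ref{thm-complete}(b) and Fact~\ref{fact-greedy}.
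\end{proof}

Together with Fact~\ref{fact-dual}, this shows that unit thresholds are the hardest case of GMIS when complexity is measured in the number of hyperedges, up to a polynomial change in that number.

\section{Proving the Lower Bound}\label{sec-lower}

\subsection{The Construction}

It remains to find a graph with no ordering of small diameter. Let $d$ be a sufficiently large integer, and set
\[
\lambda=13\sqrt{\ln d},\qquad \gamma=\frac1{400},\qquad \rho=\frac{\gamma\, d^{3/2}}{\sqrt{\ln d}}.
\]
The nodes of $G_d$ are the $d^{4d}$ points of the torus $(\R/d^3\mathbb{Z})^d$ whose coordinates are multiples of $1/d$. Two nodes are adjacent if their Euclidean distance on the torus is at most $\lambda+1$. All vector norms below are Euclidean.

Here is the plan. From an ordering, we obtain a map $f:\R^d\to\R^d$ that sends a point to the center of the set of nodes that can reach it. This map moves each point by a bounded distance, so a smoothed version of it cannot shrink volume everywhere. However, the sets of adjacent nodes are nested. By Gaussian concentration, nearly all values of $f$ around any point then lie close to one curve. If the ordering has small diameter, this forces the Jacobian determinant to be small everywhere.

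We use two standard facts about the standard Gaussian measure $\mu$ on $\R^d$. The first follows from the inequality $\int\exp(\mathrm{dist}(x,A)^2/4)\,d\mu(x)\leq1/\mu(A)$; see~\cite{maurey91}. The second is the usual bound on the maximum of Gaussian variables.

\begin{fact}\label{fact-gauss}
(a) If Borel sets $A,B\subseteq\R^d$ are at distance at least $t$, then $\mu(A)\mu(B)\leq e^{-t^2/4}$. (b) If $g\sim\mu$ and $\theta_1,\dots,\theta_K$ have norm at most one, then $\E\max_j\langle\theta_j,g\rangle\leq\sqrt{2\ln K}$.
\end{fact}

\subsection{The Analysis}

We first pass from an ordering to a map.

\begin{lemma}\label{lemma-center}
Suppose that $G_d$ has an $R$-diameter ordering with $R(\lambda+1)\leq\rho-1$. Then there are Borel functions $f:\R^d\to\R^d$ and $\varphi:\R^d\to[0,\rho^2)$ such that $\|f(x)-x\|\leq\rho$ for all $x$, and
\begin{equation}\label{eqn-holder}
\|f(x)-f(x')\|^2\leq|\varphi(x)-\varphi(x')|\qquad\text{whenever }\|x-x'\|\leq\lambda.
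\end{equation}
\end{lemma}

\begin{proof}
For a node $v$, let $S(v)$ consist of $v$ and all nodes with an increasing path to $v$. These nodes are within distance $\rho-1$ of $v$ on the torus. If $u$ and $v$ are adjacent and $u$ has the smaller key, then $S(u)\subseteq S(v)$.

For $x\in\R^d$, round each coordinate down to a multiple of $1/d$ to obtain $\bar x$, so that $\|x-\bar x\|\leq1/2$. Let $v$ be the image of $\bar x$ on the torus. Lift each node of $S(v)$ to its unique preimage within distance $\rho-1$ of $\bar x$, and call the resulting set $S_x$. If $\|x-x'\|\leq\lambda$, then the corresponding nodes are equal or adjacent. Since $2\rho+\lambda+1<d^3$, a node common to their two sets has the same lift in both. Thus one of $S_x$ and $S_{x'}$ contains the other.

Let $f(x)$ be the center of the smallest ball enclosing $S_x$, and let $\varphi(x)$ be its squared radius. The radius is at most $\rho-1$ and $\bar x\in S_x$, so $\|f(x)-x\|\leq\rho$. The center of a smallest enclosing ball lies in the convex hull of the points on its boundary. So we may write $f(x)=\sum_i\alpha_iz_i$ as a convex combination of points $z_i\in S_x$ with $\|z_i-f(x)\|^2=\varphi(x)$. If $S_x\subseteq S_{x'}$, then
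\[
\varphi(x')\geq\sum_i\alpha_i\|z_i-f(x')\|^2=\varphi(x)+\|f(x)-f(x')\|^2.\qedhere
\]
\end{proof}

Given such a function $f$, define $F(x)=\E f(x+g)$, where $g\sim\mu$. Then $F$ is smooth and $\|F(x)-x\|\leq\rho$. Differentiating the Gaussian density, and using $\E g=0$, shows that the Jacobian matrix of $F$ is
\[
J(x)=\E\left[(f(x+g)-x)\,g^{\top}\right].
\]

\begin{lemma}\label{lemma-det}
If $f$ and $\varphi$ are as in Lemma~\ref{lemma-center}, then $|\det J(x)|\leq2^{-d}$ for every $x\in\R^d$.
\end{lemma}

\begin{proof}
By translating both the domain and the range, we may assume that $x=0$. Then $J=\E[f(g)g^\top]$ and $\|f(g)\|\leq\|g\|+\rho$. Put $\delta=d^{-20}$, $K=d^6$, and $\eta=\rho/\sqrt K\leq d^{-3/2}$. Since $e^{-\lambda^2/4}<\delta^2$, Fact~\ref{fact-gauss}(a) shows that any two sets of measure at least $\delta$ contain points, one from each, at distance less than $\lambda$.

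For $j\in[K]$, let $A_j$ be the set of points $g$ with $(j-1)\eta^2\leq\varphi(g)<j\eta^2$. Call $j$ \emph{heavy} if $\mu(A_j)\geq(2d+1)\delta$. The first claim says that $f$ is almost constant on most of each heavy set, and that these constants change slowly with $j$.

\begin{claim}\label{claim-core}
For the heavy indices $j$, there are sets $C_j\subseteq A_j$ and points $z_j\in\R^d$ such that:
\begin{itemize}
\item[(a)] $\|f(g)-z_j\|\leq1/d$ for all $g\in C_j$;
\item[(b)] $\|z_j-z_{j'}\|\leq\eta\sqrt{|j-j'|+1}+2/d$ for all heavy $j$ and $j'$; and
\item[(c)] the complement $Z$ of $\bigcup_jC_j$ has measure at most $3d^{-13}$.
\end{itemize}
\end{claim}

\begin{proof}
Fix a heavy $j$. For each coordinate $i$, let
\[
s_i^-=\inf\{s\mid\mu(A_j\cap\{f_i\leq s\})\geq\delta\},\qquad
s_i^+=\sup\{s\mid\mu(A_j\cap\{f_i\geq s\})\geq\delta\}.
\]
Both $A_j\cap\{f_i\leq s_i^-\}$ and $A_j\cap\{f_i\geq s_i^+\}$ have measure at least $\delta$, so they contain points at distance less than $\lambda$. The values of $\varphi$ at these points differ by at most $\eta^2$. By (\ref{eqn-holder}), we get $s_i^+-s_i^-\leq\eta$.

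Obtain $C_j$ from $A_j$ by removing, for every $i$, the points with $f_i<s_i^-$ and those with $f_i>s_i^+$. Each of these $2d$ removals loses measure at most $\delta$, so $\mu(C_j)\geq\delta$. The set $f(C_j)$ has diameter at most $\eta\sqrt d\leq1/d$. Any $z_j\in f(C_j)$ therefore satisfies (a). For (b), apply (\ref{eqn-holder}) to points of $C_j$ and $C_{j'}$ at distance less than $\lambda$, and use (a). Finally, $\mu(Z)\leq K(2d+1)\delta\leq3d^{-13}$.
\end{proof}

Write $\sigma_1\geq\sigma_2\geq\cdots$ for the singular values of a matrix. The second claim shows that those of $J$ decay quickly.

\begin{claim}\label{claim-singular}
For every $i\in[d]$, we have $\sigma_i(J)\leq43\gamma\,(d/i)^{3/2}$.
\end{claim}

\begin{proof}
For any square-integrable $u:\R^d\to\R^d$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn-cs}
\sigma_1\left(\E[u(g)g^\top]\right)\leq\left(\E\|u(g)\|^2\right)^{1/2}.
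\end{equation}
Taking $u=f$ gives $\sigma_1(J)\leq\sqrt d+\rho$, which settles the case $i=1$.

All sums below are over heavy indices. Put $m_j=\E[g\,\mathbf 1_{C_j}(g)]$ and $J_0=\sum_jz_jm_j^\top$. Then $J-J_0=\E[u(g)g^\top]$, where $u=f-z_j$ on $C_j$ and $u=f$ on $Z$. By Claim~\ref{claim-core},
\[
\E\|u(g)\|^2\leq d^{-2}+\mu(Z)^{1/2}\left(\E(\|g\|+\rho)^4\right)^{1/2}=d^{-2}+O(d^{-13/2}\cdot d^3).
\]
So (\ref{eqn-cs}) gives $\sigma_1(J-J_0)\leq2/d$.

Next, choose unit vectors $\theta_j$ with $\langle\theta_j,m_j\rangle=\|m_j\|$. The sets $C_j$ are disjoint, so Fact~\ref{fact-gauss}(b), applied to these vectors and the zero vector, gives
\begin{equation}\label{eqn-mass}
\sum_j\|m_j\|=\E\sum_j\mathbf 1_{C_j}(g)\langle\theta_j,g\rangle\leq\sqrt{2\ln(K+1)}\leq4\sqrt{\ln d}.
\end{equation}

Now let $i\geq2$ and $\ell=\lfloor i/2\rfloor\geq i/3$. Split $[K]$ into at most $\ell$ intervals, each with at most $2K/\ell$ indices. In each interval that contains a heavy index, choose one as its representative. Let $j^*$ denote the representative of the interval containing $j$. Claim~\ref{claim-core}(b) gives
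\[
\|z_j-z_{j^*}\|\leq\rho\sqrt{2/\ell}+2/d\leq2\rho/\sqrt\ell.
\]
Write $J_0=J_1+J_2$, where $J_1=\sum_jz_{j^*}m_j^\top$ and $J_2=\sum_j(z_j-z_{j^*})m_j^\top$. The rank of $J_1$ is at most $\ell$. By (\ref{eqn-mass}) and the triangle inequality for the nuclear norm, the singular values of $J_2$ sum to at most $8\rho\sqrt{\ln d}/\sqrt\ell=8\gamma d^{3/2}/\sqrt\ell$. Weyl's inequality for singular values now gives
\[
\sigma_{2\ell}(J_0)\leq\sigma_{\ell+1}(J_1)+\sigma_\ell(J_2)\leq8\gamma\,(d/\ell)^{3/2}\leq42\gamma\,(d/i)^{3/2}.
\]
The claim follows, since $\sigma_i(J)\leq\sigma_{2\ell}(J_0)+2/d$ and $2/d\leq\gamma$.
\end{proof}

To finish the proof of the lemma, multiply the singular values and use $d!\geq(d/e)^d$:
\[
|\det J|\leq(43\gamma)^d\left(d^d/d!\right)^{3/2}\leq\left(43\gamma e^{3/2}\right)^d\leq2^{-d}.\qedhere
\]
\end{proof}

Comparing volumes rules out the ordering.

\begin{lemma}\label{lemma-no-order}
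For sufficiently large $d$, the graph $G_d$ has no $R$-diameter ordering with $R\leq d^{3/2}/(6000\ln d)$.
\end{lemma}

\begin{proof}
Such an $R$ satisfies $R(\lambda+1)\leq\rho-1$, so we would obtain a map $F$ as above. Let $B(z,s)$ denote the closed ball of radius $s$ around $z$. For every $z$, the continuous map $x\mapsto z-(F(x)-x)$ sends $B(z,\rho)$ into itself. By Brouwer's theorem it has a fixed point $x$, and then $F(x)=z$. Hence $F(B(0,3\rho))$ contains $B(0,2\rho)$. By Lemma~\ref{lemma-det},
\[
\mathrm{vol}\,B(0,2\rho)\leq\int_{B(0,3\rho)}|\det J(x)|\,dx\leq2^{-d}\,\mathrm{vol}\,B(0,3\rho).
\]
This says that $2^d\leq(3/2)^d$, a contradiction.
\end{proof}

Combining this with the reduction of Section~\ref{sec-complete} gives our second theorem.

\begin{theorem}\label{thm-lower}
There is a constant $\beta>0$ such that the following holds for all sufficiently large $N$. For every LOCAL algorithm, possibly using shared randomness, that runs for at most
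\[
\beta\cdot\frac{\log^{3/2}N}{(\log\log N)^{5/2}}
\]
rounds, there is a hypergraph with at most $N$ nodes and $2^{O(N^{5/9})}$ hyperedges on which it outputs a maximal matching with probability at most $2^{-N^{1/3}/3}$. The same bounds on time and success probability hold for GMIS with unit thresholds on hypergraphs with at most $N$ hyperedges and any number of nodes.
\end{theorem}

\begin{proof}
Let $n=\lfloor N^{1/9}\rfloor$, and let $d$ be the largest integer with $d^{4d}\leq n$. Then $d=\Theta(\log N/\log\log N)$. If $\beta$ is small enough, the runtime $T$ satisfies $R=2T+1\leq d^{3/2}/(6000\ln d)$. By Lemmas~\ref{lemma-reach} and~\ref{lemma-no-order}, every orientation of $G_d$ has reach more than $R$.

Now build the hypergraphs $\cH(y)$ from $G=G_d$. Each has at most $N$ nodes and at most $nq=2^{O(N^{5/9})}$ hyperedges. For every fixed value of the random bits, shared or private, Lemma~\ref{lemma-count} shows that the algorithm succeeds on at most a $2^{-n^3/2}$ fraction of the vectors $y$. By averaging, there is a vector $y$ on which the success probability is at most $2^{-n^3/2}\leq2^{-N^{1/3}/3}$. The statement for GMIS follows from Fact~\ref{fact-dual}, after decreasing $\beta$.
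\end{proof}

All these instances have the same nodes, identities, and underlying graph $G_d$. The bound therefore persists if the algorithm knows all of this in advance.

\section{Summary and Discussion}

We have shown that, with no bound on the number of hyperedges, maximal matching in $n$-node hypergraphs is as hard in the LOCAL model as executing an arbitrary greedy algorithm of constant locality, up to a polynomial change in $n$. Its randomized complexity lies between $\log^{3/2-o(1)}n$ and $O(\log^2n)$, whereas $O(\log n)$ rounds suffice for linear hypergraphs. So the restriction to linear hypergraphs provably makes this problem easier, even when messages are unbounded.

We have not determined the exact exponent. By Corollary~\ref{cor-equiv}, this is now purely a question about computing low diameter orderings of graphs. Any improvement on either side of that question carries over to hypergraph maximal matching, and conversely.

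It also remains open whether GMIS, or classical hypergraph MIS, needs $\omega(\log n)$ LOCAL rounds when $n$ counts its nodes. Our reduction relies on a site choosing among exponentially many labels in a single indivisible step. A matched hyperedge is such a step. If a label is instead represented by a set of nodes in an independent set, then every part of that set is independent too, and a maximal solution may stop at partial labels. Lemma~\ref{lemma-full} then fails. Settling this question would show whether the superlogarithmic cost comes only from choosing large sets at once, or whether large constraints can cause it as well.

\end{document}
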